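\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RD}{\mathcal{R}^{D}}
\newcommand{\RS}{\mathcal{R}^{\star}}
\newcommand{\conv}{\operatorname{conv}}

\title{Exact and Size-Independent Safe Screening\\ for Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the Safe Screening tests of Su, Fang and Kasai for Unbalanced Optimal Transport (UOT). Their tests intersect a ball or an ellipse with two half-spaces that relax the $nm$ dual constraints. We show that when the center is dual feasible, the test with \emph{all} constraints can be evaluated exactly, for all entries together, in $O(nm\log(n+m))$ operations. We then give a test that needs no curvature and so covers the total variation penalty. For the squared Euclidean cost on a $d$-dimensional grid of $N$ points, with row masses bounded below, it runs in near-linear time and keeps $O(N+N^2\Gamma^{d/(d+2)})$ entries in expectation, where $\Gamma$ is the duality gap. This bound is optimal among region-based tests. The earlier gap-based tests can keep all $N^2$ entries until $\Gamma$ falls below $20/N$.
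\end{abstract}

\section{INTRODUCTION}

Unbalanced optimal transport compares measures of different mass by replacing the marginal constraints of optimal transport (OT) with penalties. The discrete problem has $nm$ variables, although some optimal plan has fewer than $n+m$ non-zero entries. Recent solvers exploit this sparsity \cite{ACR,ARSS}.

Safe Screening \cite{EVR} certifies that variables vanish at the optimum before the solver has converged. Using the Lasso form of UOT \cite{CFWFG}, Su, Fang and Kasai \cite{SFK} adapted the Gap ball \cite{NFGS} and Dynamic Sasvi \cite{YY} to the $\ell_2$ penalty. They built a Gap-Ellipse for the Kullback--Leibler (KL) penalty from local strong concavity, as in \cite{DSF}. Their strongest regions \cite[Theorems 8, 9 and 11]{SFK} cut these sets with the \emph{Cruciform Two-hyperPlane} (CTP) relaxation of the dual polytope. The total variation (TV) penalty, whose dual is linear, was left without a test.

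Since then, the RYU ball \cite{RYU} has improved on the Gap ball for smooth losses. Auricchio et al.\ \cite{ARSS} derived static support bounds for UOT from the cost and the penalty. For balanced OT, Hou and Toh \cite[Appendix A]{HT} discard an entry when its dual slack exceeds the gap divided by a lower bound on the positive entries of vertex plans.

Two limitations remain. First, the dual polytope is ignored or relaxed. Second, the gap-based tests weaken as the discretization is refined: with masses of order $1/n$ and gap $\Gamma$, the ball tests require a slack of order $\sqrt{n\Gamma}$, and the test of \cite{HT} requires a slack of order at least $n\Gamma$. We address both limitations (see \textbf{Table~\ref{tab}}).

\begin{itemize}
\item The \emph{Full-Cross test} of \textbf{Section~\ref{s:cross}} decides the screening inequality exactly over the intersection of the Gap ball or ellipse with the whole polytope. For every cost matrix it dominates CTP, and every other relaxation, on these regions. It costs one logarithmic factor more.
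\item The \emph{Exchange test} of \textbf{Section~\ref{s:ex}} applies to every separable convex penalty. On grids, \textbf{Section~\ref{s:alg}} implements it in near-linear time and bounds the number of surviving entries. No regularity of the optimal plan, uniqueness or strict complementarity is assumed.
\item \textbf{Section~\ref{s:cmp}} proves that this bound is optimal among region-based tests, and that the earlier tests can need a gap smaller by a factor of order $N$ before they discard anything.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Screening tests for UOT. The last column counts the entries kept on the instance of Theorem~\ref{t:sep}. The bound for the Exchange test holds on every instance covered by Theorem~\ref{t:count}.}
\label{tab}
\begin{tabular}{l|ccc|l|l}
\toprule
Test & $\ell_2$ & KL & TV, OT & Cost & Entries kept\\
\midrule
Gap, Sasvi, RYU \cite{NFGS,YY,RYU} & $\surd$ & $\times$ & $\times$ & $O(nm)$ & $N^2$\\
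Gap-Ellipse and CTP \cite{SFK} & $\surd$ & $\surd$ & $\times$ & $O(nm)$ & $N^2$\\
\midrule
Full-Cross & $\surd$ & $\surd$ & $\times$ & $O(nm\log(n+m))$ & $O(N^2\Gamma^{d/(2d+4)})$\\
Exchange (on grids) & $\surd$ & $\surd$ & $\surd$ & $O(nm\log(n+m))$ & $O(N+N^2\Gamma^{d/(d+2)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES}

We write $x_+=\max(x,0)$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_L^2=\sum_lL_lx_l^2$, and $\mathbf 1$ for the all-ones vector. Running times count operations on real numbers. In statements involving a dimension $d$, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

\subsection{Unbalanced Optimal Transport and Its Dual}

Let $y=(a,b)\in\R_+^{n}\times\R_+^m$ be the two measures and $C\in\R_+^{n\times m}$ the cost matrix, which absorbs the parameter $\lambda$ of \cite{SFK}. For a plan $T\in\R_+^{n\times m}$, let $z=(T\mathbf 1,T^{\top}\mathbf 1)$. Given closed proper convex penalties $h_l$, the primal and dual objectives are
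\[
P(T)=\langle C,T\rangle+\sum_{l=1}^{n+m}h_l(z_l),\qquad
D(\theta)=\sum_{l=1}^{n+m}D_l(\theta_l),\quad D_l(x)=-h_l^*(-x).
\]
For $\theta=(\alpha,\beta)$, the \emph{slack} of an entry is $s_{uv}(\theta)=C_{uv}-\alpha_u-\beta_v$. The dual is maximized over $\RD=\{\theta: s_{uv}(\theta)\ge0\ \forall u,v\}$. We assume that optimal solutions $\hat T,\hat\theta$ exist and that $P(\hat T)=D(\hat\theta)$. This is standard in the following cases.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Penalty & $h_l(z)$ & $D_l(x)$\\
\midrule
$\ell_2$ ($L_l>0$) & $(z-y_l)^2/(2L_l)$ & $y_lx-L_lx^2/2$\\
KL ($y_l>0$, $\epsilon\ge0$) & $(z+\epsilon)\ln\frac{z+\epsilon}{y_l}-(z+\epsilon)+y_l$ & $y_l(1-e^{-x})-\epsilon x$\\
TV & $|z-y_l|$ & $y_lx$ if $|x|\le1$, else $-\infty$\\
OT ($\|a\|_1=\|b\|_1$) & $0$ if $z=y_l$, else $+\infty$ & $y_lx$\\
\bottomrule
\end{tabular}
\end{center}
Equal weights $L_l$ give the $\ell_2$ problem of \cite{SFK} after rescaling the objective.

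\subsection{Duality Gap and Safe Regions}

Throughout, $T\ge0$ and $\tilde\theta\in\RD$ are the current iterates, and $\Gamma=P(T)-D(\tilde\theta)$ is finite. Expanding the slacks gives
\begin{equation}\label{e:gap}
P(T)-D(\theta)=\sum_{i,j}T_{ij}s_{ij}(\theta)+\sum_lH_l(\theta_l),\qquad H_l(x):=h_l(z_l)+xz_l-D_l(x)\ge0.
\end{equation}
Applied to an optimal pair, this shows that $s_{uv}(\hat\theta)>0$ forces $\hat T_{uv}=0$ in every optimal plan. A region is \emph{safe} if it contains $\hat\theta$. Its test discards $(u,v)$ if $s_{uv}>0$ throughout the region.

Our benchmark is the safe region
\[
\RS=\{\theta\in\RD:\ \theta\text{ maximizes }D\text{ on the segment }[\tilde\theta,\theta]\}.
\]
Where $D$ is differentiable, the segment condition reads $\nabla D(\theta)^\top(\theta-\tilde\theta)\ge0$. We call a test \emph{region-based} if it discards $(u,v)$ only when $s_{uv}>0$ throughout $\RS$. Every such test is safe.

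For the $\ell_2$ penalty, the segment condition defines the Sasvi ball. With $\theta'_l=(y_l-z_l)/L_l$, the Gap ball and the smaller RYU ball are
\[
\|\theta-\tilde\theta\|_L^2\le2\Gamma\qquad\text{and}\qquad \|\theta-\tilde\theta\|_L^2+\|\theta-\theta'\|_L^2\le2\Gamma .
\]
Both contain $\RS$. Indeed, on $\RS$ we have $D(\theta)-D(\tilde\theta)\ge\frac12\|\theta-\tilde\theta\|_L^2$, and \eqref{e:gap} gives $P(T)-D(\theta)\ge\frac12\|\theta-\theta'\|_L^2$. For the KL penalty, the Gap-Ellipse is $\|\theta-\tilde\theta\|_L^2\le2\Gamma$ with $L_l=y_le^{-\overline\theta_l}$, where $\overline\theta$ is an upper bound on both $\tilde\theta$ and $\hat\theta$.

The \emph{cross} of $(u,v)$ is the union of row $u$ and column $v$. CTP relaxes $\RD$ to two inequalities $\sum T_{ij}s_{ij}(\theta)\ge0$, one summed over the cross and one over its complement. Their sum is the cut that defines the Sasvi dome.

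\section{IMPROVED UOT SAFE SCREENING}

We first remove the relaxation of the polytope, and then the need for curvature. All proofs are in Appendix~\ref{s:proofs}.

\subsection{Full-Cross Test}\label{s:cross}

We allow different weights on the two sides of the center. Given $o\in\R^{n+m}$, $L_l^\pm>0$ and $\rho\ge0$, define the \emph{two-sided ellipse}
\[
\mathcal E=\{\theta:E(\theta)\le\rho\},\qquad E(\theta)=\tfrac12\sum_l\big[L_l^+(\theta_l-o_l)_+^2+L_l^-(o_l-\theta_l)_+^2\big].
\]
Put $\sigma_{uv}=s_{uv}(o)$ and attach one function to each row and each column:
\[
F_u(x)=\tfrac12L_u^+x_+^2+\tfrac12\sum_{j=1}^mL_{n+j}^-(x-\sigma_{uj})_+^2,\qquad
G_v(x)=\tfrac12L_{n+v}^+x_+^2+\tfrac12\sum_{i=1}^nL_i^-(x-\sigma_{iv})_+^2 .
\]
The Full-Cross test discards $(u,v)$ when
\[
\Psi_{uv}:=\min_{x\in\R}\big[F_u(x)+G_v(\sigma_{uv}-x)\big]>\rho .
\]

\begin{thm}[Exact Screening over the Whole Polytope]\label{t:cross}\leavevmode
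\begin{enumerate}
\item[(a)] $\Psi_{uv}$ is the minimum of $E(\theta)$ subject to $s_{uv}(\theta)=0$ and $s_{ij}(\theta)\ge0$ on the cross of $(u,v)$. Hence the test is safe whenever $\mathcal E$ is safe.
\item[(b)] If $o\in\RD$, then
\[
\Psi_{uv}>\rho\quad\Longleftrightarrow\quad\max_{\theta\in\mathcal E\cap\RD}(\alpha_u+\beta_v)<C_{uv}.
\]
\item[(c)] All $nm$ values $\Psi_{uv}$ can be computed exactly and deterministically in $O(nm\log(n+m))$ operations.
\end{enumerate}
\end{thm}

The idea of singling out the cross is due to \cite{SFK}. Part (b) shows that once its constraints are kept separately, the other $(n-1)(m-1)$ constraints add nothing to the test.

\subsection{Safe Region Construction}

For the $\ell_2$ penalty we take $\mathcal E$ to be the RYU ball: $L^\pm=L$, $o=(\tilde\theta+\theta')/2$ and $\rho=\Gamma/2-\|\tilde\theta-\theta'\|_L^2/8$. For the KL penalty, the dual constraints supply the bound needed to control the curvature.

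\begin{lem}[Two-sided Ellipse for the KL Penalty]\label{l:kl}
Let $o=\tilde\theta$, $\rho=\Gamma$ and $w_l=y_le^{-\tilde\theta_l}$. Define
\[
r_u=\max\Big\{r:\sum_jw_{n+j}(r-\sigma_{uj})_+^2\le2\Gamma\Big\},\qquad
r_{n+v}=\max\Big\{r:\sum_iw_i(r-\sigma_{iv})_+^2\le2\Gamma\Big\}.
\]
With $L_l^-=w_l$ and $L_l^+=w_le^{-r_l}$, we have $\RS\subseteq\mathcal E$. If a bound $\overline\theta$ is available, replacing $r_l$ by $\min(r_l,\overline\theta_l-\tilde\theta_l)$ gives a safe region inside the Gap-Ellipse. The construction costs $O(nm\log(n+m))$ operations.
\end{lem}

\begin{cor}[Dominance]\label{c:dom}
With these choices, the Full-Cross test discards every entry discarded by the Gap ball (for $\ell_2$) or the Gap-Ellipse (for KL) intersected with any superset of $\RD$. This includes the tests Gap, Gap-CTP, Ell and Ell-CTP of \cite{SFK}. For $\ell_2$, it also discards every entry discarded by the RYU ball.
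\end{cor}

The plain ellipse test requires $\sigma_{uv}>\sqrt{2\Gamma(1/L_u+1/L_{n+v})}$, which is $2\sqrt{n\Gamma}$ for weights $1/n$. For Lipschitz costs, the polytope removes this dependence on $n$.

\begin{cor}[Size-Independent Threshold]\label{c:lip}
Let rows and columns be points of two metric spaces, with $C$ $1$-Lipschitz in each argument. Let $o=\tilde\theta$ and $\rho=\Gamma$, where $\tilde\alpha_u=\min_j(C_{uj}-\tilde\beta_j)$ and $\tilde\beta_v=\min_i(C_{iv}-\tilde\alpha_i)$. Suppose that in both spaces every closed ball of radius $r\le1$ around a data point has $L^-$-weight at least $\kappa r^d$. If $0<\Gamma\le\kappa$, the Full-Cross test discards every entry with $\sigma_{uv}\ge8(\Gamma/\kappa)^{1/(d+2)}$.
\end{cor}

For KL with $\epsilon=0$, two successive $c$-transforms enforce the condition on $\tilde\theta$. They do not increase $\Gamma$, because $D$ is increasing.

\subsection{Exchange Test}\label{s:ex}

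The next test uses the first sum in \eqref{e:gap}, which is present for every penalty.

\begin{lem}[Exchange Test]\label{l:ex}
If $\theta\in\RS$ and $s_{uv}(\theta)=0$, then
\begin{equation}\label{e:ex}
\sum_i\Big(\sum_jT_{ij}\,(C_{ij}+C_{uv}-C_{uj}-C_{iv})\Big)_+\le\Gamma .
\end{equation}
Hence every entry violating \eqref{e:ex} can be discarded.
\end{lem}

This is a quantitative form of two-point cyclical monotonicity. The same exchange underlies Schmitzer's shielding neighborhoods \cite{Sch}, which certify that an exact solution of a sparse subproblem is globally optimal. In \eqref{e:ex}, $T$ is an arbitrary iterate.

\paragraph{Grid Setting.} Call a finite set $K\subset\Z^d$ \emph{lattice-convex} if $K=\conv(K)\cap\Z^d$. Consider the grid $\{0,\dots,k-1\}^d$, which has $N=k^d$ points. The rows form a lattice-convex subset $\mathcal P=\{p_1,\dots,p_n\}$, for example the whole grid. The columns are arbitrary distinct grid points $q_1,\dots,q_m$. The cost is
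\[
C_{uv}=\frac{\lambda}{2k^2}\|p_u-q_v\|^2,\qquad\lambda>0.
\]
We assume that, for some $\kappa>0$, one of the following holds.
\begin{enumerate}
\item[(i)] The penalty is arbitrary, and every row sum of $T$ is at least $\kappa/N$. For OT this means $\min_ia_i\ge\kappa/N$.
\item[(ii)] The penalty is TV, and $\min_ia_i\ge\kappa/N$.
\item[(iii)] The penalty is KL with $\epsilon=0$, and $\mu\min_ia_i\ge\kappa/N$, where $\mu=\frac12e^{-\max C}\sqrt{\|b\|_1/\|a\|_1}$.
\end{enumerate}
Cases (ii) and (iii) put no condition on the iterates. Note that $\max C\le\lambda d/2$ for every $N$.

\begin{lem}[Exchange Test on Grids]\label{l:grid}
In the grid setting, $O(nm)$ operations yield weights $\omega_i\ge\kappa/N$ and points $g_i\in\R^d$ such that the function
\[
W(p,q)=\frac{\lambda}{k^2}\sum_{i=1}^n\omega_i\langle p_i-p,\ q-g_i\rangle_+
\]
satisfies $W(p_u,q_v)\le\Gamma$ whenever $s_{uv}(\theta)=0$ for some $\theta\in\RS$.
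\end{lem}

\subsection{Screening Algorithm and Computational Cost Analysis}\label{s:alg}

Evaluating $W$ at every entry would take order $n^2m$ operations. However, $W(\cdot,q)$ is convex, so one evaluation can discard a half-space of rows. \textbf{Algorithm~\ref{alg}} chooses the evaluation points at random, in the spirit of randomized cutting-plane methods \cite{BV}. We set $\gamma=\frac12(4d)^{-d}$.

\begin{algorithm}[h]
\caption{Exchange Screening on a Grid}\label{alg}
\begin{algorithmic}
\STATE Compute $\Gamma$, and the $\omega_i,g_i$ of Lemma~\ref{l:grid}
\FOR{$v=1$ to $m$}
\STATE $K_v\leftarrow\mathcal P$
\FOR{$\lceil4\gamma^{-2}\ln n\rceil$ rounds, or until $K_v=\emptyset$}
\STATE Draw $\xi$ uniformly from $K_v$, and take a subgradient $\nu$ of $W(\cdot,q_v)$ at $\xi$
\STATE $K_v\leftarrow\{p\in K_v:\ W(\xi,q_v)+\langle\nu,p-\xi\rangle\le\Gamma\}$
\ENDFOR
\ENDFOR
\STATE Keep the entries $(u,v)$ with $p_u\in K_v$
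\end{algorithmic}
\end{algorithm}

\begin{thm}[Number of Surviving Entries]\label{t:count}
In the grid setting, the number of entries with $W(p_u,q_v)\le\Gamma$ is
\begin{equation}\label{e:count}
O\Big(N+N^2\Big(\frac{\Gamma}{\lambda\kappa}\Big)^{d/(d+2)}\Big).
\end{equation}
For every outcome of its random choices, Algorithm~\ref{alg} is region-based, hence safe, and takes $O(nm\log(n+m))$ operations. The expected number of entries it keeps also satisfies \eqref{e:count}.
\end{thm}

Thus the gap needed to discard, say, $99\%$ of the entries of a large full grid does not depend on the resolution.

The proof builds on three known ideas. Averaging the monotonicity inequality produces the exponent $1/(d+2)$ in $L^\infty$ estimates for optimal plans \cite{BJR}; see \cite{GK} for related bounds on regularized plans. Minty's change of variables \cite{Min} measures monotone and nearly monotone sets \cite{MPW,CPT}. The symmetric subsets of a convex set that we use are lattice versions of Macbeath regions \cite{Mac}. The new step shows that, outside columns with few survivors, a constant fraction of the survivors are nearly monotone \emph{with respect to each other}, however irregular $T$ is.

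\section{COMPARISON OF SCREENING METHODS}\label{s:cmp}

We compare the tests analytically. Rows and columns are both the whole grid, with $k\ge2$, $q_u=p_u$, $a=b=\mathbf 1/N$ and $\lambda=2/d$, so that $0\le C_{uv}<1$. We take $L_l=1/N$ for $\ell_2$ and $\epsilon=0$ for KL. Both theorems below use plans that satisfy (i) with $\kappa=1$.

\begin{thm}[Separation from Earlier Tests]\label{t:sep}
Let $20/N\le\Gamma\le1/16$ and $\tilde\theta=0$. There is a plan with marginals $a,b$ and gap $\Gamma$ for which the Gap, Sasvi and RYU balls (for $\ell_2$) and the Gap-Ellipse (for KL) discard no entry, even when intersected with the CTP half-spaces.
\end{thm}

For OT on the same pair, the threshold of \cite{HT} is at least $N\Gamma$, which exceeds every slack. In contrast, Corollary~\ref{c:lip} applies with the metric $2\|p-p'\|_\infty/k$ and ball weights at least $2^{-d}r^d$. So the Full-Cross test keeps only entries with $C_{uv}=O(\Gamma^{1/(d+2)})$, of which there are $O(N^2\Gamma^{d/(2d+4)})$. For images ($d=2$) at $\Gamma=20/N$, the earlier tests keep $N^2$ entries, the Full-Cross test keeps $O(N^{7/4})$, and the Exchange test keeps $O(N^{3/2})$.

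\begin{thm}[Optimality]\label{t:opt}
For each of the four penalties and every $\Gamma\in(0,1]$, there is a pair $(T,\tilde\theta)$ with gap $\Gamma$ on which every region-based test, whatever its running time, keeps $\Omega(N+N^2\Gamma^{d/(d+2)})$ entries.
\end{thm}

\section{CONCLUSION}

The Gap ball and Gap-Ellipse tests for UOT can use the whole dual polytope at nearly the cost of two hyperplanes. On grids, an exchange argument removes the need for curvature and keeps $O(N+N^2\Gamma^{d/(d+2)})$ entries. In the worst case, no region-based test keeps fewer by more than a constant factor.

\appendix
\section{PROOFS}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:cross}}
\begin{proof}
(a) Write $\delta=\theta-o$. The equality $s_{uv}(\theta)=0$ means that $\delta_u=x$ and $\delta_{n+v}=x'$ with $x+x'=\sigma_{uv}$. For fixed $x$, the other constraints of the cross are
\[
\delta_{n+j}\le\sigma_{uj}-x\quad(j\ne v),\qquad \delta_i\le\sigma_{iv}-x'\quad(i\ne u).
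\]
Each free coordinate appears in exactly one of them, so $E$ is minimized by
\begin{equation}\label{e:min}
\delta_{n+j}=-(x-\sigma_{uj})_+\quad(j\ne v),\qquad\delta_i=-(x'-\sigma_{iv})_+\quad(i\ne u).
\end{equation}
These coordinates contribute the terms $j\neq v$ of $F_u(x)$ and the terms $i\ne u$ of $G_v(x')$. The term $j=v$ equals $\frac12L_{n+v}^-(-x')_+^2$, and the term $i=u$ equals $\frac12L_u^-(-x)_+^2$. Together with the two $L^+$ terms, they give the contributions of $\delta_{n+v}$ and $\delta_u$. So the minimum for fixed $x$ is $F_u(x)+G_v(x')$, which proves the formula. If $\hat\theta\in\mathcal E$ and $s_{uv}(\hat\theta)=0$, it follows that $\Psi_{uv}\le E(\hat\theta)\le\rho$.

(b) The coordinates in \eqref{e:min} are non-positive. For $i\ne u$ and $j\ne v$, the minimizer therefore has $s_{ij}(\theta)\ge\sigma_{ij}\ge0$, so it lies in $\RD$. Hence $\Psi_{uv}\le\rho$ if and only if $s_{uv}$ vanishes somewhere on $\mathcal E\cap\RD$. This set is non-empty and compact, and $s_{uv}\ge0$ on it, which gives the equivalence.

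(c) The function $F_u$ is convex, $C^1$ and piecewise quadratic, with knots $0,\sigma_{u1},\dots,\sigma_{um}$. Sort the knots, merge equal ones, and compute the polynomial of every piece by prefix sums. Doing this for all rows and columns takes $O(nm\log(n+m))$ operations. It remains to treat one entry in $O(\log(n+m))$ operations.

Drop the indices and put $f(x)=F(x)+G(\sigma-x)$. This function is strongly convex, since it contains the terms $\frac12L_u^+x_+^2+\frac12L_u^-(-x)_+^2$. Let $x_*$ be its minimizer and $x_*'=\sigma-x_*$. We maintain the contiguous range of knots of $F$ not yet placed on one side of $x_*$, and likewise for $G$ and $x_*'$. While both ranges are non-empty, let $t$ and $t'$ be their medians. By symmetry, suppose that $F'(t)\le G'(t')$.
\begin{itemize}
\item If $t+t'\le\sigma$, then $f'(t)=F'(t)-G'(\sigma-t)\le F'(t)-G'(t')\le0$, so $x_*\ge t$.
\item If $t+t'>\sigma$, then $f'(\sigma-t')=F'(\sigma-t')-G'(t')\le F'(t)-G'(t')\le0$, so $x_*'\le t'$.
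\end{itemize}
Either way, one range is halved in constant time.

After $O(\log(n+m))$ steps one range is empty, say that of $F$. We then know a piece of $F$ whose closed interval contains $x_*$. Its polynomial $Q$ is convex and has the same value and derivative as $F$ at $x_*$. So the convex function $x'\mapsto Q(\sigma-x')+G(x')$ is stationary at $x_*'$, and its minimum is $\Psi_{uv}$. A binary search on the sign of its derivative at the knots of $G$ finds a piece containing a minimizer. On that piece we minimize one quadratic.
\end{proof}

\subsection{Proofs of Lemma~\ref{l:kl} and Corollaries~\ref{c:dom} and~\ref{c:lip}}
\begin{proof}[Proof of Lemma~\ref{l:kl}]
Let $\theta\in\RS$, $\delta=\theta-\tilde\theta$ and $\varphi(x)=1-(1+x)e^{-x}=\int_0^xte^{-t}\,dt$. The terms in $\epsilon$ cancel in the following identity, and
\[
\sum_lw_l\varphi(\delta_l)=D(\theta)-D(\tilde\theta)-\nabla D(\theta)^\top\delta\le D(\theta)-D(\tilde\theta)\le\Gamma .
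\]
We have $\varphi(x)\ge x^2/2$ for $x\le0$, and $\varphi(x)\ge e^{-r}x^2/2$ for $0\le x\le r$. Feasibility gives $-\delta_{n+j}\ge\delta_u-\sigma_{uj}$, so $\sum_jw_{n+j}(\delta_u-\sigma_{uj})_+^2\le2\Gamma$. Thus $\delta_u\le r_u$, and likewise $\delta_{n+v}\le r_{n+v}$. The bounds on $\varphi$ now give $E(\theta)\le\Gamma$.

For $\theta=\hat\theta$, the last step also works with $\min(r_l,\overline\theta_l-\tilde\theta_l)$. Then $L_l^\pm\ge y_le^{-\overline\theta_l}$, which gives the inclusion in the Gap-Ellipse. Each $r_l$ is found by sorting one row or column and solving one quadratic equation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dom}]
Let $\mathcal E'\supseteq\mathcal E$ be the Gap ball or the Gap-Ellipse. Suppose that the Full-Cross test keeps $(u,v)$. By Theorem~\ref{t:cross}(a), some point of $\mathcal E$ satisfies the cross constraints with $s_{uv}=0$. So the test on $\mathcal E$ alone keeps $(u,v)$, and so does the Full-Cross test on $\mathcal E'$. The center of $\mathcal E'$ is feasible, so by Theorem~\ref{t:cross}(b), $s_{uv}$ vanishes somewhere on $\mathcal E'\cap\RD$. Every larger region therefore keeps $(u,v)$.
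\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lip}]
Put $r=(\Gamma/\kappa)^{1/(d+2)}\le1$. As a minimum of $1$-Lipschitz functions, $\tilde\beta$ is $1$-Lipschitz. So $j\mapsto\sigma_{uj}$ is $2$-Lipschitz, and it vanishes at some column. On the ball of radius $r$ around that column, $\sigma_{uj}\le2r$. Hence $F_u(4r)\ge\frac12(2r)^2\kappa r^d=2\Gamma$, and likewise $G_v(4r)\ge2\Gamma$. Both functions are non-negative and non-decreasing. If $\sigma_{uv}\ge8r$, then one of $x$ and $\sigma_{uv}-x$ is at least $4r$, so $\Psi_{uv}\ge2\Gamma>\Gamma$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{l:ex} and~\ref{l:grid}}
\begin{proof}[Proof of Lemma~\ref{l:ex}]
Put $B_i=\sum_jT_{ij}s_{ij}(\theta)+H_i(\alpha_i)\ge0$. By \eqref{e:gap} and $D(\theta)\ge D(\tilde\theta)$, we have $\sum_{i\le n}B_i\le\Gamma$. Since $s_{uv}=0$ and all slacks are non-negative,
\begin{equation}\label{e:four}
C_{ij}+C_{uv}-C_{uj}-C_{iv}=s_{ij}+s_{uv}-s_{uj}-s_{iv}\le s_{ij}.
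\end{equation}
So the $i$-th term of \eqref{e:ex} is at most $B_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:grid}]
On the grid, the left side of \eqref{e:four} equals $\frac{\lambda}{k^2}\langle p_i-p_u,q_v-q_j\rangle$.

\emph{Case (i).} Take $\omega_i=z_i$ and $\omega_ig_i=\sum_jT_{ij}q_j$. Then $W(p_u,q_v)$ is the left side of \eqref{e:ex}.

\emph{Case (ii).} Put $e_i=(a_i-z_i)_+$, $\omega_i=z_i+e_i\ge a_i$ and $\omega_ig_i=\sum_jT_{ij}q_j+e_ip_i$. Let $\theta\in\RS$ have $s_{uv}(\theta)=0$. Since $D(\theta)$ is finite, $\|\theta\|_\infty\le1$, and so $H_i(\alpha_i)\ge e_i(1-\alpha_i)$. Also $\alpha_i\le C_{iv}-\beta_v=C_{iv}-C_{uv}+\alpha_u$. With $\alpha_u\le1$, this gives
\[
1-\alpha_i\ge C_{uv}-C_{iv}=\frac{\lambda}{k^2}\Big(\langle p_i-p_u,q_v-p_i\rangle+\tfrac12\|p_i-p_u\|^2\Big).
\]
Combining this with \eqref{e:four} yields $B_i\ge\frac{\lambda}{k^2}\omega_i\langle p_i-p_u,q_v-g_i\rangle$. As $B_i\ge0$ and $\sum_iB_i\le\Gamma$, we obtain $W(p_u,q_v)\le\Gamma$.

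\emph{Case (iii).} We modify $T$ so that (i) holds and $P(T)$ does not increase. This suffices because $\RS$ does not depend on $T$. Put $M_0=\sqrt{\|a\|_1\|b\|_1}$. For any plan $T$ of total mass $M\ge M_0$, the log-sum inequality gives
\[
\frac{d}{dt}P(tT)\Big|_{t=1}=\langle C,T\rangle+\sum_lz_l\ln\frac{z_l}{y_l}\ge M\ln\frac{M^2}{M_0^2}\ge0 .
\]
So we may scale $T$ down until its mass is at most $M_0$.

Now put $e_i=(\mu a_i-z_i)_+$ and $T'=T+eb^\top/\|b\|_1$, with marginals $z'$. The row sums of $T'$ are at least $\mu a_i$, and its mass is at most $M_0+\mu\|a\|_1\le2M_0$. If $e\ne0$, the derivative of the convex function $t\mapsto P(T+t(T'-T))$ at $t=1$ is
\[
\sum_ie_i\Big[\ln\mu+\sum_j\frac{b_j}{\|b\|_1}\Big(C_{ij}+\ln\frac{z'_{n+j}}{b_j}\Big)\Big]
\le\sum_ie_i\Big[\ln\mu+\max C+\ln\frac{2M_0}{\|b\|_1}\Big]=0,
\]
by Jensen's inequality. Hence $P(T')\le P(T)$, and case (i) applies to $T'$.
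\end{proof}

\subsection{Proof of Theorem~\ref{t:count}}

For a lattice-convex set $K$ and $\xi\in K$, let
\[
A_K(\xi)=\{\eta\in\Z^d:\ \xi+2d\eta\in K\text{ and }\xi-2d\eta\in K\}.
\]
This set is symmetric and contains $0$. Call $\xi$ \emph{central} in $K$ if $|A_K(\xi)|\ge\gamma|K|$.

\begin{lem}\label{l:lat}
Let $K$ be lattice-convex and $\xi\in K$.
\begin{enumerate}
\item[(a)] At least $\gamma|K|$ points of $K$ are central.
\item[(b)] For every $\nu\in\R^d$, at least $|A_K(\xi)|/2$ points $p\in K$ satisfy $\langle\nu,p-\xi\rangle\ge0$.
\item[(c)] There is $Z\subseteq K$ with $|Z|\le2d$ and $\xi+2\eta\in\conv(Z)$ for all $\eta\in A_K(\xi)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By Cauchy--Schwarz, at least $|K|^2/(4d)^d=2\gamma|K|^2$ ordered pairs of points of $K$ are congruent modulo $4d$. Each such pair has the form $(\xi+2d\eta,\xi-2d\eta)$ with $\xi,\eta\in\Z^d$, and $\xi\in K$ by lattice-convexity. So $\sum_{\xi\in K}|A_K(\xi)|\ge2\gamma|K|^2$. The non-central points contribute at most $\gamma|K|^2$, and each central point contributes at most $|K|$.

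(b) The points $\xi+2d\eta$, $\eta\in A_K(\xi)$, form a subset of $K$ that is symmetric about $\xi$.

(c) If $A_K(\xi)=\{0\}$, take $Z=\{\xi\}$. Otherwise choose in $A_K(\xi)$ a basis $\eta_1,\dots,\eta_r$ of its span whose parallelepiped has maximal volume. By Cramer's rule, every $\eta\in A_K(\xi)$ has coefficients in $[-1,1]$ in this basis. Their absolute values sum to at most $d$, so $Z=\{\xi\pm2d\eta_l:l\le r\}$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:count}]
Let $S_v=\{p\in\mathcal P:W(p,q_v)\le\Gamma\}$. This set is lattice-convex, because $W(\cdot,q_v)$ is convex. Call $(p,q_v)$ a \emph{survivor} if $p\in S_v$, and write $g(p_i)=g_i$. Since $\omega_i\ge\kappa/N$, every survivor $(p,q)$ satisfies
\begin{equation}\label{e:R}
\sum_{x\in\mathcal P}\langle x-p,\ q-g(x)\rangle_+\le R:=\frac{\Gamma}{\lambda\kappa}\,k^{d+2}.
\end{equation}
Put $M=\max(1,R^{d/(d+2)})$. Call $(\xi,q_v)$ a \emph{core entry} if $|S_v|\ge M$ and $\xi$ is central in $S_v$. By Lemma~\ref{l:lat}(a) and $m\le N$,
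\begin{equation}\label{e:core}
\sum_v|S_v|\le NM+\gamma^{-1}\,\#\{\text{core entries}\}.
\end{equation}

\emph{Step 1: near-monotonicity.} Let $(\xi,q)$ be a core entry, with $q=q_v$. Let $(p,q')$ be any survivor with $p\equiv\xi\pmod 2$. Put $A=A_{S_v}(\xi)$, and take $Z\subseteq S_v$ from Lemma~\ref{l:lat}(c). For $\eta\in A$, set
\[
\xi_\eta=\xi+2\eta\in\conv(Z),\qquad x_\eta=\frac{p+\xi_\eta}2 .
\]
The points $x_\eta$ are distinct integer points of $\conv(\mathcal P)$, so they belong to $\mathcal P$. Moreover, $x_\eta-p=-(x_\eta-\xi_\eta)=\frac{\xi-p}2+\eta$. The vector $g(x_\eta)$ therefore cancels in the first line below:
\begin{align*}
\Big\langle\frac{\xi-p}2+\eta,\ q'-q\Big\rangle
&=\langle x_\eta-p,\ q'-g(x_\eta)\rangle+\langle x_\eta-\xi_\eta,\ q-g(x_\eta)\rangle\\
&\le\langle x_\eta-p,\ q'-g(x_\eta)\rangle_++\sum_{\zeta\in Z}\langle x_\eta-\zeta,\ q-g(x_\eta)\rangle_+ .
\end{align*}
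Sum over $\eta\in A$. On the left, $\sum_{\eta\in A}\eta=0$. On the right, apply \eqref{e:R} to $(p,q')$ and to the survivors $(\zeta,q)$, $\zeta\in Z$. This gives $\frac12|A|\langle\xi-p,q'-q\rangle\le(2d+1)R$. Since $|A|\ge\gamma M$,
\begin{equation}\label{e:mono}
\langle\xi-p,\ q'-q\rangle\le\frac{(4d+2)R}{\gamma M}.
\end{equation}

\emph{Step 2: counting.} Group the core entries $(\xi,q)$ by the sum $\xi+q$ and by the class of $\xi$ modulo $2$. There are at most $4^dN$ groups. Two entries $(\xi,q)$ and $(p,q')$ of one group have $q'-q=\xi-p$, so \eqref{e:mono} gives $\|\xi-p\|^2=O(R/M)$. Within a group, an entry is determined by its row. Each group thus has $O(1+(R/M)^{d/2})=O(M)$ entries. By \eqref{e:core}, $\sum_v|S_v|=O(NM)$. This is \eqref{e:count}, because $R^{d/(d+2)}=N(\Gamma/(\lambda\kappa))^{d/(d+2)}$.

\emph{Step 3: the algorithm.} In one round, the value, the subgradient and the update of $K_v$ take $O(n)$ operations, which gives the running time. The set $K_v$ stays lattice-convex. By the subgradient inequality it always contains $S_v$, so the algorithm is region-based by Lemma~\ref{l:grid}.

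Let $Y=|K_v|$ if $|K_v|>2|S_v|/\gamma$, and $Y=0$ otherwise. Once $Y$ is zero, it stays zero. If $Y>0$, then by Lemma~\ref{l:lat}(a), with probability at least $\gamma/2$ the point $\xi$ is central in $K_v$ and lies outside $S_v$. In that event $W(\xi,q_v)>\Gamma$, so every $p$ with $\langle\nu,p-\xi\rangle\ge0$ is removed. By Lemma~\ref{l:lat}(b), there are at least $\gamma|K_v|/2$ such points.

Each round therefore multiplies $\mathbb EY$ by at most $1-\gamma^2/4$. Initially $Y\le n$, so at the end $\mathbb EY\le1$ and $\mathbb E|K_v|\le2|S_v|/\gamma+1$. Summing over $v$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sep}}
\begin{proof}
The mean entry of $C$ is $\bar c=(k^2-1)/(6k^2)\ge1/8$. Put $\tau=\Gamma/\bar c\le1/2$ and
\[
T=\frac{1-\tau}{N}I+\frac{\tau}{N^2}\mathbf 1\mathbf 1^\top .
\]
Then $z=y$, $P(T)=\Gamma$, $D(0)=0$ and $\theta'=0$. For each entry we exhibit a point of all the regions with $s_{uv}\le0$. For $u=v$, the point $0$ works.

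Let $u\ne v$, and note that the hypothesis forces $N\ge320$. Set $\alpha_u=\beta_v=\frac12$ and $\alpha_v=\beta_u=-\frac32$. Set the other $2N-4$ coordinates to $7/(N-2)\le\frac12$. Then $s_{uv}<0$, all slacks lie in $[-1,4]$, and
\[
\sum_l\theta_l=12,\qquad\sum_l\theta_l^2\le5+7=12 .
\]
Thus $\nabla D(\theta)^\top\theta=\frac1N\sum_l(\theta_l-\theta_l^2)\ge0$ for $\ell_2$, so $\theta$ is in the Sasvi ball. Also $\frac1N\|\theta\|^2\le\Gamma$, so $\theta$ is in the RYU and Gap balls. It is in the Gap-Ellipse too, whose weights are at most $1/N$ because $\overline\theta\ge\tilde\theta=0$.

It remains to check the CTP inequalities. The cross contains two diagonal entries, with $s_{uu}=s_{vv}=1$. It has fewer than $2N$ entries and $T$-mass at most $2/N$. Hence
\[
0\le\frac{2(1-\tau)}N-\frac{2\tau}N\le\sum_{\text{cross}}T_{ij}s_{ij}\le\frac8N .
\]
The sum over all entries is $\Gamma-12/N$. So the sum over the complement of the cross is at least $\Gamma-20/N\ge0$.
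\end{proof}

\subsection{Proof of Theorem~\ref{t:opt}}
\begin{proof}
Take $T=I/N$ and $\tilde\theta=-\tau\mathbf 1$ with $0<\tau\le1$. The gap is $2\tau+\tau^2$ for $\ell_2$, $2(e^\tau-1)$ for KL, and $2\tau$ for TV and OT. It is continuous in $\tau$ and lies in $[2\tau,4\tau]$, so some $\tau\ge\Gamma/4$ gives gap $\Gamma$.

Put $r_0=k\,(\tau/(2\cdot3^{d+1}))^{1/(d+2)}<k$, and fix an entry with $r:=\|p_u-p_v\|\le r_0$. Define
\[
\alpha_u=C_{uv},\qquad\alpha_i=0\quad(i\ne u),\qquad\beta_j=-(C_{uv}-C_{uj})_+ .
\]
Then $\theta\in\RD$, $s_{uv}(\theta)=0$ and $\|\theta\|_\infty\le C_{uv}\le(r/k)^2<1$. If $r=0$, then $\theta=0$. Otherwise $r\ge1$, and at most $1+(3r)^d$ coordinates are non-zero. In both cases,
\[
\|\theta\|_1/N\le2\cdot3^d(r/k)^{d+2}\le\tau/3 .
\]
For each of the four penalties, $D$ is differentiable at $\theta$ with $0\le D_l'(\theta_l)\le3/N$. On the $N$ column coordinates, which are non-positive, $D_l'(\theta_l)\ge1/N$. Therefore
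\[
\nabla D(\theta)^\top(\theta-\tilde\theta)\ge\tau-3\|\theta\|_1/N\ge0 .
\]
So $\theta\in\RS$, and every region-based test keeps $(u,v)$. Each row has at least $(\lfloor r_0/\sqrt d\rfloor+1)^d=\Omega(1+N\Gamma^{d/(d+2)})$ such entries.
\end{proof}

\section{Discussion and Limitations}

Theorem~\ref{t:cross}(b) needs a feasible center, which the Sasvi ball generally lacks. We therefore do not claim that the Full-Cross test dominates the Sasvi dome or Sasvi-CTP on every input. Those tests can be run alongside it in $O(nm)$ additional operations, and Theorem~\ref{t:sep} shows that the combination is strictly stronger than they are.

Lemma~\ref{l:ex} holds for every cost, but Theorem~\ref{t:count} is proved only in the grid setting. Its constants grow quickly with $d$ and have not been optimized, although Algorithm~\ref{alg} remains safe with any smaller number of rounds. Theorem~\ref{t:opt} concerns tests applied to a given pair, and does not restrict methods that first improve that pair. All comparisons here are theoretical, and we have not measured running times.

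\end{document}
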